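\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\renewcommand{\d}{\mathrm{d}}
\newcommand{\esssup}{\mathop{\mathrm{ess\,sup}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ham}{\mathscr{H}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Peng's Maximum Principle for a System Driven by a Fractional and a Standard Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

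\begin{abstract}
We give a short proof of the maximum principle of Buckdahn and Jing. It concerns a scalar system driven by a standard Brownian motion and, through an uncontrolled linear term, by an independent fractional Brownian motion with Hurst parameter less than $1/2$. The hypotheses are theirs: the control domain need not be convex, the nonlinear coefficients and their first two state derivatives are bounded and continuous, and the fractional coefficient is deterministic with Wiener integrals of bounded variance. We do not expand the state, and we do not compute the first variation of the cost. Starting from an exact formula for the increment of the cost, we change the control only where the integrand lies below a negative constant plus a cubic term. One moment estimate and dominated convergence then give the variational inequality.
\end{abstract}

\section{Introduction}

We consider the scalar controlled equation
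\begin{equation}\label{eq:state}
\left\{
\begin{array}{l}
\d X^u(t)=\sigma(t)X^u(t)\d B^H(t)+\beta(t,X^u(t),u(t))\d W(t)+b(t,X^u(t),u(t))\d t,\\
X^u(0)=x_0,
\end{array}\right.
\end{equation}
on $[0,T]$, where $W$ is a standard Brownian motion and $B^H$ is an independent fractional Brownian motion with $H\in(0,1/2)$. The control $u$ ranges over an arbitrary nonempty set $U\subset\R^k$ and is chosen to minimize
\begin{equation}\label{eq:cost}
J(u)=\E\left[\Phi(X^u(T))+\int_0^Tf(t,X^u(t),u(t))\d t\right].
\end{equation}
Buckdahn and Jing \cite[Theorem 3.6]{BJ} obtained a maximum principle of Peng's type for this problem. They assume that $\sigma$ is deterministic with Wiener integrals of bounded variance, and that $b,\beta,f,\Phi$ and their first two derivatives in $x$ are bounded and continuous; see (H1) and (H2) below. Our aim is a simpler proof of their theorem under the same hypotheses.

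The fractional integral in (\ref{eq:state}) is the extended divergence of Cheridito and Nualart \cite{ChNu} and Le\'on and Nualart \cite{LeNu}. A linear term of this kind can be removed by the Girsanov method of Buckdahn \cite{Bu}, as was done by Jing and Le\'on \cite{JL} and in \cite{BJ}. What remains is a control problem for an It\^o equation with unbounded random coefficients, and the maximum principle is stated for that problem.

The standard route to such a result is due to Peng \cite{P90}; see also Yong and Zhou \cite[Chapter 3]{YZ}. The control is changed during a time $\ep$, the state is expanded by means of two variational equations, the cost is expanded in turn, and the variations are eliminated by duality. This is the route of \cite{BJ}, and of recent work such as Spille and Stannat \cite{SS}. Hu \cite{Hu} performs the duality step by applying It\^o's formula to one quadratic expression in the variations. A second route starts from an exact formula for the increment of the cost, an idea which in deterministic control goes back to Rozonoer \cite{Ro}. Mou and Yong \cite{MY} represent the increment through the Hamiltonian and the adjoint processes, and derive from it a variational formula along a suitable family of spikes. Ma, Meng and Tang \cite{MMT}, following Peng \cite{P90b}, represent it through the conditional cost viewed as a random field. They allow jumps but need much smoother coefficients. These two papers are the closest to ours.

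We take the second route, and we claim no novelty for the use of an exact increment. The simplification lies in what is done with it. We write its integrand as a single function $R(t,x,a)$ of the displacement $x$ of the state and of the control value $a$. At $x=0$ this function is the left-hand side of the variational inequality. At the optimal control value it is a second order Taylor remainder. Wherever the variational inequality fails, continuity and quadratic growth in $x$ give an integer $n$ such that
\[
R(t,x,a)\le-\frac1n+n|x|^3\qquad\text{for all }x\in\R.
\]
We put the spike inside the random set defined by this inequality. The gain is then of order $\ep$ by construction, while all losses are of smaller order than the square of the displacement. In particular, no term supported on the spike has to be expanded or passed to the limit. Besides It\^o calculus, the argument uses only the solvability of linear backward equations in a Brownian filtration.

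Section 2 fixes the setting and lists the standard facts that we use. Section 3 contains the maximum principle and its complete proof. Section 4 compares this proof with the earlier ones. The Appendix proves the equivalence of the original and the transformed problem, so that no result of \cite{BJ} is assumed.

\section{Preliminaries}

\subsection{General Setting and Fractional Brownian Motion}

Let $(\Omega,\F,\PP)$ be the completed product of a space $\Omega_1$ carrying $W$ and of the Wiener space $\Omega_2$ with coordinate process $W^0$. The fractional Brownian motion is $B^H(t)=\int_0^tK_H(t,s)\d W^0(s)$, with the usual Volterra kernel $K_H$. It generates the same filtration as $W^0$ (see \cite[Section 5.1]{Nu}). Hence the augmented filtration $\mathbb H=(\F_t)_{t\le T}$ of $(W,B^H)$ is that of the planar Brownian motion $(W,W^0)$.

Processes are taken $\mathbb H$-progressively measurable. We put $\mu=\d t\otimes\PP$ and write $L^2_{\mathbb H}$ for the space of processes in $L^2(\mu)$. The letter $C$ denotes a deterministic constant that may change from line to line.

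We use the following linear case of Briand \textit{et al.} \cite[Theorem 4.2]{BDHPS}. Let $q\ge2$, let $c_1,c_2$ be bounded processes, and let a random variable $\eta$ and a process $c_0$ be such that $\eta$ and $\int_0^T|c_0|\d t$ belong to $L^q(\F_T)$. Then
\begin{equation}\label{eq:linear}
-\d Y=(c_0+c_1Y+c_2Z)\d t-Z\d W-Z^0\d W^0,\qquad Y(T)=\eta,
\end{equation}
has exactly one solution for which $\sup_t|Y(t)|$ and $\big(\int_0^T(|Z|^2+|Z^0|^2)\d t\big)^{1/2}$ belong to $L^q$.

\subsection{Extended Divergence Operator}

We follow \cite[Sections 2.2 and 3.2]{JL}. Let $\mathcal H_H\subset L^2([0,T])$ be the Hilbert space of deterministic integrands for $B^H$. Let $\K:\mathcal H_H\to L^2([0,T])$ be the isometry for which $B^H(\varphi)=\int_0^T\K\varphi\,\d W^0$. If $\varphi$ vanishes after time $t$, so does $\K\varphi$. We write $\K^*$ for the adjoint of $\K$ as an operator in $L^2([0,T])$. The domain $\mathcal D$ of $\K^*\K$ is dense in $\mathcal H_H$ (see \cite{LeNu}).

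The class $\mathcal S_\K$ consists of the variables
\[
F=\phi\big(B^H(\varphi_1),\dots,B^H(\varphi_m),W(\psi_1),\dots,W(\psi_n)\big),
\]
where $\varphi_i\in\mathcal D$, $\psi_j\in L^2([0,T])$, and $\phi$ is smooth with all derivatives of polynomial growth. With the derivatives of $\phi$ evaluated at the same point, we set
\[
\nabla_sF=\sum_{i=1}^m\partial_i\phi\cdot(\K^*\K\varphi_i)(s),\qquad
D^W_sF=\sum_{j=1}^n\partial_{m+j}\phi\cdot\psi_j(s).
\]

\begin{definition}\label{def:div}
An element $z$ of $L^2(\mu)$ is in $\mathrm{Dom}\,\delta^B$ if some $\delta^B(z)\in L^2(\F_T)$ satisfies
\[
\E[F\delta^B(z)]=\E\int_0^T\nabla_sF\,z(s)\d s\qquad\text{for all }F\in\mathcal S_\K.
\]
\end{definition}

A solution of (\ref{eq:state}) is a process $X\in L^2_{\mathbb H}$ such that, for each $t$, we have $\sigma X\one_{[0,t]}\in\mathrm{Dom}\,\delta^B$ and the integrated equation holds a.s., with $\delta^B(\sigma X\one_{[0,t]})$ as the fractional integral. The It\^o integral obeys the analogous duality (see \cite[Section 1.3]{Nu}):
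\begin{equation}\label{eq:dualW}
\E\left[F\int_0^Tz\,\d W\right]=\E\int_0^TD^W_sF\,z(s)\d s,\qquad F\in\mathcal S_\K,\ z\in L^2_{\mathbb H}.
\end{equation}

\subsection{Girsanov Transformations}

The hypothesis on $\sigma$ is the following.
\medskip

\textbf{(H1)} The function $\sigma$ is in $L^2([0,T])$, each $\sigma\one_{[0,t]}$ is in $\mathcal H_H$, and the functions $h_t=\K(\sigma\one_{[0,t]})$, $t\in[0,T]$, are bounded in the norm $\|\cdot\|$ of $L^2([0,T])$.
\medskip

Let $\T_t$ be the translation of $\Omega_2$ by $\int_0^\cdot h_t(r)\d r$, and let $\A_t$ be its inverse. Both leave $W$ unchanged. For $\varphi\in\mathcal D$,
\begin{equation}\label{eq:shift}
B^H(\varphi)(\T_t)-B^H(\varphi)=\langle h_t,\K\varphi\rangle=\int_0^t\sigma(s)(\K^*\K\varphi)(s)\d s.
\end{equation}
By the density of $\mathcal D$, this shows that $t\mapsto h_t$ is measurable. We may therefore fix positive progressive versions of
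\[
\kappa_t=\exp\left(\int_0^th_t\,\d W^0-\frac12\|h_t\|^2\right),\qquad
\rho_t=\kappa_t(\T_t)=\kappa_te^{\|h_t\|^2}.
\]
These variables are lognormal with bounded parameters, so
\begin{equation}\label{eq:moments}
\sup_{t\le T}\E[\kappa_t^q+\rho_t^q]<\infty\qquad\text{for all }q\in\R.
\end{equation}
For nonnegative or integrable $F$, the Cameron--Martin formula reads
\begin{equation}\label{eq:gir}
\E[F]=\E[F(\A_t)\kappa_t]=\E[F(\T_t)\rho_t^{-1}].
\end{equation}

\section{Variational Inequality and the Maximum Principle}

\subsection{The Stochastic Control Problem}

The set $\Uad$ of admissible controls consists of the $U$-valued processes $u$ with $\esssup_t\E|u(t)|^q<\infty$ for all $q\ge1$. By (\ref{eq:moments}), (\ref{eq:gir}) and the Cauchy--Schwarz inequality, the substitution $w(t)=u(t,\T_t)$ is a bijection of $\Uad$. On the coefficients we assume the following.
\medskip

\textbf{(H2)} The Borel functions $b,\beta,f:[0,T]\times\R\times U\to\R$ and $\Phi:\R\to\R$ have two derivatives in $x$. Together with these derivatives, they are bounded, and continuous in $(x,u)$.
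\medskip

For $g\in\{b,\beta,f\}$ put
\[
\hat g(t,x,a)=\rho_t^{-1}g(t,\rho_tx,a),\qquad \hat\Phi(x)=\rho_T^{-1}\Phi(\rho_Tx).
\]
Then $\hat g_x(t,x,a)=g_x(t,\rho_tx,a)$ and $\hat g_{xx}(t,x,a)=\rho_tg_{xx}(t,\rho_tx,a)$, so that
\begin{equation}\label{eq:bounds}
|\hat g|\le C\rho_t^{-1},\qquad|\hat g_x|\le C,\qquad|\hat g_{xx}|\le C\rho_t.
\end{equation}
The same holds for $\hat\Phi$ with $t=T$. The transformed problem has, for $w\in\Uad$, the state and the cost
\begin{gather}
\d y^w(t)=\hat b(t,y^w(t),w(t))\d t+\hat\beta(t,y^w(t),w(t))\d W(t),\qquad y^w(0)=x_0,\label{eq:y}\\
\hat J(w)=\E\left[\hat\Phi(y^w(T))+\int_0^T\hat f(t,y^w(t),w(t))\d t\right].\label{eq:Jhat}
\end{gather}
By (\ref{eq:moments}) and (\ref{eq:bounds}), the Lipschitz equation (\ref{eq:y}) has a unique continuous solution, and $\sup_t|y^w(t)|$ has moments of all orders.

\subsection{Main Results}

Hypotheses (H1) and (H2) are in force from now on. We begin with the link between the two problems, which is \cite[Theorem 3.1]{BJ}. It serves only to translate the maximum principle back to (\ref{eq:state}), and it is proved in the Appendix.

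\begin{theorem}\label{thm:gir}
Assume (H1) and (H2). Let $u\in\Uad$ and $w(t)=u(t,\T_t)$. Then $X^u(t)=\kappa_t\,y^w(t,\A_t)$ is the only solution of (\ref{eq:state}), up to modification, and $J(u)=\hat J(w)$.
\end{theorem}

Fix $v\in\Uad$ and write $y=y^v$. The Hamiltonian is
\[
\Ham(t,x,a,p,K)=\hat f(t,x,a)+p\,\hat b(t,x,a)+K\hat\beta(t,x,a).
\]
The adjoint equations of \cite{BJ} are
\begin{align}
-\d p&=\alpha_1\d t-K\d W-\d N,&p(T)&=\hat\Phi_x(y(T)),\label{eq:p}\\
-\d P&=\alpha_2\d t-Q\d W-\d M,&P(T)&=\hat\Phi_{xx}(y(T)),\label{eq:P}
\end{align}
with
\[
\alpha_1=\hat f_x+p\,\hat b_x+K\hat\beta_x,\qquad
\alpha_2=\Ham_{xx}+(2\hat b_x+\hat\beta_x^2)P+2\hat\beta_xQ.
\]
Here and below, derivatives without arguments are evaluated along $y,v,p,K$. A solution consists of processes $p,K,P,Q\in L^2_{\mathbb H}$ and of square integrable martingales $N,M$ that start at $0$ and are orthogonal to $W$.

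\begin{lemma}\label{lem:adjoint}
Equations (\ref{eq:p}) and (\ref{eq:P}) have unique solutions. The variables $\sup_t(|p(t)|+|P(t)|)$, $\int_0^T(K^2+Q^2)\d t$, $\langle N\rangle_T$ and $\langle M\rangle_T$ have moments of all orders.
\end{lemma}

\begin{proof}
By martingale representation, $N$ and $M$ must be integrals with respect to $W^0$. By Doob's inequality, $p$ and $P$ must have square integrable suprema as soon as the data are square integrable. Both equations are thus of the form (\ref{eq:linear}). In the first, $\eta$ and $c_0=\hat f_x$ are bounded. In the second, $|\eta|\le C\rho_T$ and $|c_0|=|\Ham_{xx}|\le C(\rho^2+1+p^2+K^2)$. So the result quoted for (\ref{eq:linear}) applies with every $q\ge2$, first to (\ref{eq:p}) and then to (\ref{eq:P}).
\end{proof}

For $x\in\R$, $a\in U$ and $g\in\{b,\beta,f\}$, let
\[
\Delta g=\Delta g(t,x,a)=\hat g(t,y(t)+x,a)-\hat g(t,y(t),v(t)).
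\]
The proof rests on the random functions
\begin{align*}
R(t,x,a)&=\Delta f+(p+Px)\Delta b+(K+Qx)\Delta\beta+\tfrac12P(\Delta\beta)^2-\alpha_1x-\tfrac12\alpha_2x^2,\\
R_0(x)&=\hat\Phi(y(T)+x)-\hat\Phi(y(T))-p(T)x-\tfrac12P(T)x^2.
\end{align*}
We also put $\gamma(t,x)=|R(t,x,v(t))|/x^2$ and $\gamma_0(x)=|R_0(x)|/x^2$, with the value $0$ at $x=0$.

\begin{lemma}\label{lem:increment}
(i) For every $w\in\Uad$, with $\xi=y^w-y$,
\[
\hat J(w)-\hat J(v)=\E\left[R_0(\xi(T))+\int_0^TR(t,\xi(t),w(t))\d t\right].
\]
(ii) As $x\to0$, the functions $\gamma$ and $\gamma_0$ tend to $0$ pointwise. Uniformly in $x$, they are dominated by elements of $L^{3/2}(\mu)$ and $L^{3/2}(\PP)$, respectively.
\end{lemma}

\begin{proof}
(i) Evaluate $R$ and each $\Delta g$ at $(t,\xi(t),w(t))$. Then $\d\xi=\Delta b\,\d t+\Delta\beta\,\d W$ and $\xi(0)=0$. It\^o's formula gives
\begin{align*}
\d\big(p\xi+\tfrac12P\xi^2\big)={}&(R-\Delta f)\d t+(p+P\xi)\Delta\beta\,\d W\\
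&+\xi(K\d W+\d N)+\tfrac12\xi^2(Q\d W+\d M).
\end{align*}
The stochastic integrals have integrable brackets, by Lemma \ref{lem:adjoint}, the moments of $\sup_t|\xi(t)|$ and the bound $|\Delta\beta|\le C\rho^{-1}$. Their expectations therefore vanish. It remains to note that, by the definition of $R_0$,
\[
\hat J(w)-\hat J(v)=\E\left[R_0(\xi(T))+\big(p\xi+\tfrac12P\xi^2\big)(T)+\int_0^T\Delta f\,\d t\right].
\]

(ii) Take $a=v(t)$. By the definition of $\alpha_1$,
\begin{align*}
R(t,x,v(t))={}&(\Delta f-\hat f_xx)+p(\Delta b-\hat b_xx)+K(\Delta\beta-\hat\beta_xx)\\
&+x(P\Delta b+Q\Delta\beta)+\tfrac12P(\Delta\beta)^2-\tfrac12\alpha_2x^2.
\end{align*}
Divide by $x^2$ and let $x\to0$. The first line tends to $\frac12\Ham_{xx}$, and the second to $-\frac12\Ham_{xx}$ by the definition of $\alpha_2$. Moreover, (\ref{eq:bounds}) gives $|\Delta g|\le C|x|$ and $|\Delta g-\hat g_xx|\le C\rho_tx^2$. Hence
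\[
\gamma\le C(1+\rho)(1+|p|+|K|+|P|+|Q|).
\]
The two factors are in $L^6(\mu)$ and $L^2(\mu)$, so their product is in $L^{3/2}(\mu)$. Finally, $R_0$ is the second order Taylor remainder of $\hat\Phi$ at $y(T)$. Thus $\gamma_0(x)\to0$ and $\gamma_0\le C\rho_T$.
\end{proof}

The next lemma is our only estimate on the effect of a spike.

\begin{lemma}\label{lem:moment}
Let $n\ge1$ and let $I\subset[0,T]$ be an interval of length $\ep>0$. Suppose that $w\in\Uad$ equals $v$ outside $\{(t,\omega):t\in I,\ \rho_t^{-1}\le n\}$. Then $\xi=y^w-y$ satisfies
\[
\sup_{t\le T}\E|\xi(t)|^6\le C_n\ep^3,
\]
where $C_n$ does not depend on $I$, $\ep$ or $w$.
\end{lemma}

\begin{proof}
By (\ref{eq:bounds}), the coefficients of $\xi$ satisfy
\[
|\Delta b|+|\Delta\beta|\le C(|\xi|+n\one_I)\le C_n(1+\ep^{-1/2}\one_I)(\ep+\xi^2)^{1/2}.
\]
The function $V(x)=(\ep+x^2)^3$ has $|V'|\le6(\ep+x^2)^{5/2}$ and $|V''|\le30(\ep+x^2)^2$. It\^o's formula therefore yields
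\[
\E V(\xi(t))\le\ep^3+C_n\int_0^t\big(1+\ep^{-1}\one_I(s)\big)\E V(\xi(s))\d s.
\]
Since $\int_0^T(1+\ep^{-1}\one_I)\d s=T+1$, Gronwall's inequality gives the claim.
\end{proof}

We can now prove the maximum principle.

\begin{theorem}\label{thm:max}
Assume (H1) and (H2), and let $(y,v)$ be optimal for the problem (\ref{eq:y})--(\ref{eq:Jhat}). Then the adjoint equations (\ref{eq:p}) and (\ref{eq:P}) have unique solutions, with $(p,K)$ and $(P,Q)$ in $L^2_{\mathbb H}\times L^2_{\mathbb H}$. Outside one $\d t\otimes\PP$-null set, for all $a\in U$,
\begin{equation}\label{eq:vi}
\begin{aligned}
&\Ham(t,y(t),a,p(t),K(t))-\Ham(t,y(t),v(t),p(t),K(t))\\
&\qquad+\frac12\rho_t^{-2}\big(\beta(t,\rho_ty(t),a)-\beta(t,\rho_ty(t),v(t))\big)^2P(t)\ge0.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:adjoint}. The left-hand side of (\ref{eq:vi}) is $R(t,0,a)$. It is continuous in $a$ and $U$ is separable, so it suffices to treat one fixed $a\in U$. For integers $n\ge1$, let
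\begin{equation}\label{eq:Lambda}
\Lambda_n=\Big\{(t,\omega):\ \rho_t^{-1}\le n\ \text{ and }\ R(t,x,a)\le-\frac1n+n|x|^3\ \text{ for all }x\in\R\Big\}.
\end{equation}
This set is progressive, because rational $x$ suffice.

Every $(t,\omega)$ with $R(t,0,a)<0$ lies in some $\Lambda_n$. Indeed, $R(t,\cdot,a)$ is continuous, so there is $\delta>0$ with $R(t,x,a)\le-\delta$ for $|x|\le\delta$. It grows at most quadratically, so $(R(t,x,a)+1)/|x|^3$ is bounded for $|x|\ge\delta$. Any large $n$ will then do. It remains to fix $n$ and to show that $\mu(\Lambda_n)=0$.

Cut $[0,T]$ into $m$ intervals of length $\ep=T/m$. For one of them, say $I_m$, the set $S_m=\Lambda_n\cap(I_m\times\Omega)$ has measure at least $\mu(\Lambda_n)/m$. Let $w_m$ be the admissible control equal to $a$ on $S_m$ and to $v$ elsewhere, and let $\xi_m=y^{w_m}-y$. By the definitions of $\Lambda_n$ and $\gamma$,
\[
R(t,x,w_m(t))\le-\frac1n\one_{S_m}+n|x|^3+x^2\gamma(t,x)\qquad\text{for all }x\in\R.
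\]
Insert this in Lemma \ref{lem:increment}(i) and use $\hat J(w_m)\ge\hat J(v)$. With H\"older's inequality and Lemma \ref{lem:moment}, we get
\begin{align*}
\frac{\mu(\Lambda_n)}{nT}\,\ep
&\le\E\left[\int_0^T\big(n|\xi_m|^3+\xi_m^2\,\gamma(t,\xi_m)\big)\d t+\xi_m(T)^2\gamma_0(\xi_m(T))\right]\\
&\le C_n\,\ep\left(\ep^{1/2}+\|\gamma(\cdot,\xi_m)\|_{L^{3/2}(\mu)}+\|\gamma_0(\xi_m(T))\|_{L^{3/2}(\PP)}\right).
\end{align*}
Since $\sum_m m^{-3}<\infty$, Lemma \ref{lem:moment} also shows that $\xi_m\to0$ $\mu$-a.e.\ and $\xi_m(T)\to0$ a.s. By Lemma \ref{lem:increment}(ii) and dominated convergence, both norms tend to $0$. Dividing by $\ep$ and letting $m\to\infty$, we obtain $\mu(\Lambda_n)=0$.
\end{proof}

\begin{remark}
1. The null set does not depend on $a$, so any $U$-valued random variable may be substituted for $a$ in (\ref{eq:vi}). This includes the formulation in \cite{BJ}, where the variable is measurable with respect to the past of $B^H$. By Theorem \ref{thm:gir}, the result applies to $v(t)=u(t,\T_t)$ whenever $u$ is optimal for (\ref{eq:state})--(\ref{eq:cost}).

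2. The proof differentiates the coefficients only at the control value $v(t)$, and it never uses the continuity of their second derivatives. At the other control values it uses only boundedness, the uniform Lipschitz property in $x$, and continuity in $a$.
\end{remark}

\section{Comparison with the Classical Case and Conclusion}

If $\sigma\equiv0$, then $\rho\equiv1$ and no transformation is needed. Omitting $W^0$ throughout, we have $N=M=0$, and Section 3 proves Peng's condition \cite{P90} for a scalar problem without constraints under (H2). The argument can thus be compared with the proofs for Brownian systems as well as with \cite{BJ}.

\medskip
\noindent\textit{Expansion of the state.} Following \cite{P90}, the proof in \cite{BJ} introduces two variational equations and estimates their solutions (Lemma 3.2 there). It then estimates the error of the expansion (Lemma 3.3), expands the cost (Lemma 3.4), carries out two duality arguments and discards the mixed terms on the spike. Here these steps are replaced by Lemmas \ref{lem:increment} and \ref{lem:moment}, and no auxiliary forward equation appears. The quadratic expression in Lemma \ref{lem:increment} is that of Hu \cite{Hu}, with the true displacement in place of the variations. The moments of $\sup_t\kappa_t^q$, which \cite{BJ} takes from an entropy bound in \cite{JL}, give way to the elementary estimate (\ref{eq:moments}).

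\medskip
\noindent\textit{Variational formulas.} Lemma \ref{lem:increment}(i) is an identity of the same kind as \cite[Lemma 3.1]{MY}. Mou and Yong go on to a variational formula for the cost along a suitable family of spikes \cite[Theorem 4.1]{MY}; we rely here on the account of their results in \cite[Section 1]{MMT}. Such a formula says more than a necessary condition requires, since it identifies the contribution of the spike up to $o(\ep)$. We omit this step. On the set (\ref{eq:Lambda}), a single inequality with deterministic constants bounds the whole integrand, including the mixed terms that contain $K$ and $Q$. The existence of such a set follows from continuity and growth in one real variable. The final choice of an interval by the pigeonhole principle, which avoids Lebesgue points, is a one-step form of the bisection in the Appendix of \cite{BJ}.

\medskip
\noindent\textit{Random fields.} The proof in \cite{MMT} also avoids expanding the state. It constructs the conditional cost field through an inverse stochastic flow and applies the It\^o--Wentzell formula. In dimension one, its Assumption A3 asks for seven state derivatives with deterministic bounds, which (H2) and (\ref{eq:bounds}) do not provide. We use only the polynomial $px+\frac12Px^2$, whose coefficients are the gradient and the Hessian of that field in the smooth case \cite{P90b}. The field itself is never constructed. This economy depends on the continuity of the noise: with controlled jumps Lemma \ref{lem:moment} fails, and \cite{MMT} shows that a quadratic approximation no longer suffices.

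\section{Appendix}

\noindent\textit{Proof of Theorem \ref{thm:gir}.} We first treat the linear equation
\begin{equation}\label{eq:lin}
\d X=\sigma X\d B^H+g_1\d t+g_2\d W,\qquad X(0)=x_0,
\end{equation}
where $g_1,g_2$ are given bounded processes. Step 1 is a condensed form of the computation in \cite{BJ,JL}.
\medskip

\textbf{Step 1: existence for (\ref{eq:lin}).} Put $\tilde g_j(s)=\rho_s^{-1}g_j(s,\T_s)$ and
\[
\zeta(t)=x_0+\int_0^t\tilde g_1\d s+\int_0^t\tilde g_2\d W,\qquad X(t)=\kappa_t\,\zeta(t,\A_t).
\]
Then $X(t,\T_t)=\rho_t\zeta(t)$. By (\ref{eq:gir}) and (\ref{eq:moments}), $\E[X(t)^2]=\E[\rho_t\zeta(t)^2]$ is bounded in $t$. So $X$ and $\sigma X$ belong to $L^2_{\mathbb H}$. For $F\in\mathcal S_\K$, (\ref{eq:dualW}) gives
\begin{equation}\label{eq:ell}
\E[F\zeta(t)]=x_0\E[F]+\int_0^t\ell_s(F)\d s,\qquad
\ell_s(F)=\E\big[F\tilde g_1(s)+D^W_sF\,\tilde g_2(s)\big].
\end{equation}
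Let $F_t=F(\T_t)$ and $F'_r=\sigma(r)(\nabla_rF)(\T_r)$. These variables are in $\mathcal S_\K$, and $F_t=F_s+\int_s^tF'_r\d r$ by (\ref{eq:shift}). The operator $D^W$ commutes with this integral and with $\T_t$. Moreover,
\[
|\ell_s(F'_r)|\le C|\sigma(r)|\sum_i|(\K^*\K\varphi_i)(r)|\Big(1+\sum_j|\psi_j(s)|\Big),
\]
which is integrable in $(r,s)$. We apply (\ref{eq:ell}) to $F_t$, then Fubini's theorem, and then (\ref{eq:ell}) to $F'_r$:
\begin{align*}
\E[F_t\zeta(t)]
&=x_0\E[F]+\int_0^t\ell_s(F_s)\d s+\int_0^t\Big(x_0\E[F'_r]+\int_0^r\ell_s(F'_r)\d s\Big)\d r\\
&=x_0\E[F]+\int_0^t\ell_s(F_s)\d s+\int_0^t\E[F'_r\zeta(r)]\d r.
\end{align*}
By (\ref{eq:gir}), this is the identity
\[
\E[FX(t)]=x_0\E[F]+\E\int_0^t\big(Fg_1(s)+D^W_sF\,g_2(s)+\nabla_sF\,\sigma(s)X(s)\big)\d s.
\]
In view of (\ref{eq:dualW}) and Definition \ref{def:div}, $X$ solves (\ref{eq:lin}).
\medskip

\textbf{Step 2: uniqueness for (\ref{eq:lin}).} The difference $Z$ of two solutions satisfies $Z(t)=\delta^B(\sigma Z\one_{[0,t]})$. Take $F=\exp(iB^H(\varphi)+iW(\psi))$ with $\varphi\in\mathcal D$ and $\psi\in L^2([0,T])$. Its real and imaginary parts are in $\mathcal S_\K$, so $\theta(t)=\E[FZ(t)]$ satisfies
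\[
\theta(t)=i\int_0^t\sigma(s)(\K^*\K\varphi)(s)\,\theta(s)\d s.
\]
The integrand is integrable because $\sigma Z\in L^2(\mu)$, and so $\theta$ is continuous. Since $\sigma\,\K^*\K\varphi\in L^1([0,T])$, Gronwall's inequality gives $\theta=0$. As $\mathcal D$ is dense in $\mathcal H_H$, these exponentials are total in $L^2(\F_T)$. Hence $Z(t)=0$ a.s.\ for every $t$.
\medskip

\textbf{Step 3: the controlled equation.} Given a process $X$, put $g_1=b(\cdot,X,u)$ and $g_2=\beta(\cdot,X,u)$. These are bounded by (H2); let $\zeta$ be the associated process of Step 1. With $\chi(t)=\rho_t^{-1}X(t,\T_t)$, we have
\[
\tilde g_1=\hat b(\cdot,\chi,w),\qquad\tilde g_2=\hat\beta(\cdot,\chi,w).
\]
By Steps 1 and 2, $X$ solves (\ref{eq:state}) if and only if $\chi(t)=\zeta(t)$ a.s.\ for every $t$. This says that $\chi$ satisfies (\ref{eq:y}), that is, that $\chi$ is a modification of $y^w$. Finally, applying (\ref{eq:gir}) to $\Phi(X^u(T))$ and to each $f(t,X^u(t),u(t))$ gives $J(u)=\hat J(w)$. \hfill$\Box$

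\end{document}
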